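# On the Robust Convergence of Fictitious Play to Mixed Equilibria

Claude

*Autonomous unpublished manuscript*

We study discrete time fictitious play with simultaneous updating. For every $n\ge3$ and every bound on the weight of the initial beliefs, we construct an open set of two-player games with a unique Nash equilibrium, in which each player uses $n$ pure strategies, such that every process with initial weight within the bound converges to it at rate $1/t$. We also show that on an open set of $n\times n$ games play converges cyclically to a completely mixed equilibrium from an open set of initial beliefs. Thus the nonconvergence theorem of Krishna and Sjöström does not hold in discrete time.

**1. Introduction.** The fictitious play process of Brown (1951) and Robinson (1951) is the oldest account of how players might come to hold the beliefs required by a mixed strategy equilibrium. It converges in zero-sum games (Robinson 1951), in games with identical interests (Monderer and Shapley 1996) and in nondegenerate $2\times n$ games (Berger 2005). The first two classes have measure zero, and in the third an equilibrium uses at most two strategies of each player. On the other side, Shapley (1964) found an open set of $3\times3$ games in which play cycles away from the only equilibrium.

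Krishna and Sjöström (1998) argued that Shapley's example is typical. Their theorem concerns continuous time fictitious play (CFP). It states that in almost all games, if CFP follows a fixed cycle and converges from an open set of initial conditions, then the limit uses at most two strategies of each player. They gave a partial extension to discrete time fictitious play (DFP) and concluded that, outside zero-sum games, mixed equilibria are in general unstable.

We show that this conclusion is false for DFP. Our main result (Theorem 1) gives an open set of games with a unique equilibrium, of any prescribed support size $n\ge3$, to which DFP converges from *all* initial beliefs and under *all* ways of breaking ties. The weight of the initial beliefs may be anything between the usual value $1$ and a bound fixed in advance. These games have many more than $n$ strategies. Theorem 2 gives an explicit open set of $n\times n$ games in which, for every step size at most $1$, DFP follows a fixed cycle and converges to the unique, completely mixed equilibrium from an open set of initial beliefs. This is exactly the behavior that Krishna and Sjöström exclude in continuous time.

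The difference comes from *simultaneous switches*, in which both players change strategy at once. In continuous time these do not occur in a robust cycle, and the dynamics preserves volume. In discrete time a simultaneous switch can be robust, and it can destroy volume. One such switch per cycle turns out to be enough to hold every payoff difference in a bounded region.

The method of following run-lengths around a cycle is due to Shapley (1964) and Rosenmüller (1971). Biggar and Papadimitriou (2026) extend the continuous time analysis to any number of players. For CFP, van Strien and Sparrow (2011) find exceptional convergent orbits in non-zero-sum games, and van Strien (2011) finds robust cyclic convergence *within* the class of zero-sum games. Hofbauer (1995) conjectured that only games equivalent to zero-sum games have a stable completely mixed equilibrium under CFP; see Hofbauer and Hopkins (2005) for a version with perturbed best responses.

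The closest precedent for our mechanism is the persistent miscoordination described by Fudenberg and Kreps (1993) and Young (1993). There two players switch together forever and their beliefs converge to a mixed equilibrium, but the games are $2\times2$ and the examples use an exact symmetry. To our knowledge, no open set of games was known in which every DFP converges to an equilibrium with support size greater than two.

**2. Fictitious play.** An $I\times J$ game $G=(A,B)$ is a point of $\mathbb R^{I\times J}\times\mathbb R^{I\times J}$, and "open" refers to this space. We write $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the maximum norm. The *spread* of a vector is $\operatorname{osc}x=\max_ix_i-\min_ix_i$.

DEFINITION 1. A *DFP with prior weight* $t_0\ge1$ is a sequence of pairs of nonnegative vectors $(P(t),Q(t))$, $t=t_0,t_0+1,\dots$, each vector having coordinate sum $t$, such that
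$$P(t+1)=P(t)+e_{i(t)},\qquad Q(t+1)=Q(t)+e_{j(t)}.$$
Here $i(t)$ indexes a largest coordinate of $x(t)=AQ(t)$, and $j(t)$ indexes a largest coordinate of $y(t)=B^TP(t)$. We call $x,y$ the *scores* and $p(t)=P(t)/t$, $q(t)=Q(t)/t$ the *beliefs*.

The case $t_0=1$ is the usual Brown–Robinson process. The case $t_0=1/\Delta$ is, after a change of time unit, the process with step size $\Delta$ of Krishna and Sjöström. Only differences between a player's scores matter, so we identify score vectors that differ by a multiple of $\mathbf 1$.

A *run* is a maximal string of periods with the same pair $(i,j)$. A process *follows the cycle* $c$ if its successive runs repeat the finite list of pairs $c$ forever.

LEMMA 1. *Suppose an $n\times n$ game, $n\ge2$, has exactly one equilibrium $(p^*,q^*)$, and this is completely mixed. Then so does every nearby game, and no column of $A$ is constant. Moreover, there is a constant $C$ such that for all $P,Q\in\mathbb R^n$,*
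$$\|Q-(\mathbf 1\cdot Q)q^*\|\le C\operatorname{osc}(AQ),\qquad \|P-(\mathbf 1\cdot P)p^*\|\le C\operatorname{osc}(B^TP).$$

PROOF. If $u\ne0$, $\mathbf 1\cdot u=0$ and $\operatorname{osc}(Au)=0$, then $(p^*,q^*+su)$ is a second equilibrium for small $s\neq0$. So there is no such $u$. This gives the first inequality, and the second is symmetric. Taking $Q=e_j$ shows that no column of $A$ is constant.

The linear equations for a completely mixed equilibrium are therefore nonsingular, and they remain so in nearby games. Every equilibrium of a nearby game is close to $(p^*,q^*)$, hence completely mixed, hence the unique solution of those equations. □

Thus bounded spreads imply convergence at rate $1/t$. We need spreads to stay bounded under small disturbances.

DEFINITION 2. A *$\delta$-process* in $G$ is a sequence $(x(s),y(s))$, $s=0,1,\dots$, such that, for some largest coordinates $i(s)$ of $x(s)$ and $j(s)$ of $y(s)$,
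$$\operatorname{osc}\big(x(s+1)-x(s)-Ae_{j(s)}\big)\le\delta,\qquad \operatorname{osc}\big(y(s+1)-y(s)-B^Te_{i(s)}\big)\le\delta .$$
A pair $(x^*,y^*)$ is *trapped* if there are $\delta>0$ and $R<\infty$ such that every $\delta$-process starting within spread $\delta$ of $(x^*,y^*)$ satisfies $\operatorname{osc}x(s)\le R$ and $\operatorname{osc}y(s)\le R$ for all $s$.

The scores of a DFP in any game close enough to $G$ form a $\delta$-process in $G$.

**3. The main results.**

THEOREM 1. *For every $n\ge3$ and $W\ge1$ there are $I$, $J$ and a nonempty open set of $I\times J$ games, each of which has the following properties.*

(a) *It has exactly one Nash equilibrium $(p^*,q^*)$, and $\#\operatorname{supp}p^*=\#\operatorname{supp}q^*=n$.*

(b) *There is a constant $C$ such that every DFP with prior weight in $[1,W]$ satisfies $\|p(t)-p^*\|+\|q(t)-q^*\|\le C/t$ for all $t$.*

With $W=1$, these games have the fictitious play property in the sense of Monderer and Shapley (1996).

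THEOREM 2. *For every $n\ge3$ there are a cycle $c_n$ and a nonempty open set of $n\times n$ games, each of which has the following properties.*

(a) *It has exactly one Nash equilibrium, and this is completely mixed.*

(b) *For every prior weight $t_0\ge1$ there is a nonempty open set of initial beliefs from which every DFP follows $c_n$ and converges to the equilibrium at rate $O(1/t)$.*

EXAMPLE. For $n=3$ the open set in Theorem 2 is a neighborhood of the game

| | 0 | 1 | 2 |
|---|---|---|---|
| **0** | 0, 0 | 0, 0 | 0, 0.001 |
| **1** | 1, 0 | 0, 1 | −500, 2 |
| **2** | 0, 0 | −3, −90 | 1, −280 |

Its equilibrium has $p^*\propto(100000,90,1)$ and $q^*\propto(1500,1,3)$. From beliefs near $p(1)=(0,0,1)$ and $q(1)=(0,\frac12,\frac12)$, play follows
$$c_3=\langle(0,0),(1,0),(1,1),(1,2),(0,2),(2,2),(2,1)\rangle .$$
The return from $(2,1)$ to $(0,0)$ is a simultaneous switch.

**3.1. An outline of the proof.**

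*Step 1: A trap.* In §4 we construct an $n\times n$ game in which a box of scores is carried into itself by one round of a cycle. One run of the cycle has length about $\gamma$, where $\gamma$ changes from round to round by approximately $\gamma\mapsto200-\gamma/2$. The simultaneous switch occurs throughout an interval that this contraction maps well inside itself. This proves Theorem 2.

*Step 2: Leading every process into the trap.* In §§5–8 we prove a general statement.

PROPOSITION 1. *Let $G_0$ be an $n\times n$ game, $n\ge2$, whose only equilibrium is completely mixed. Suppose $G_0$ has a trapped pair $(x^*,y^*)$ in which $x^*$ has a unique largest coordinate. Then for every $W\ge1$ there is a nonempty open set of larger games with properties* (a) *and* (b) *of Theorem 1.*

We add strategies that are used for a bounded time only. With them, each player reports the effect of the opponent's initial weights and first moves, and the opponent cancels it. The players then enter the trap together. The added strategies must work even when the initial beliefs put weight on them, and they must create no new equilibrium.

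**4. A game with a trap.** Let $m=n-1\ge2$ and number each player's strategies $0,1,\dots,m$. Put $M=10^{m-2}$ and
$$h_k=90\cdot10^{m-1-k}\ \ (1\le k\le m-1),\qquad g_1=500M,\qquad g_k=\frac{h_k}{30}\ \ (2\le k\le m-1),\qquad \varepsilon=\frac1{2g_1}.$$
Note that $h_{m-1}=90$, $\sum_kh_k<100M$, $\sum_{k\ge2}g_k<M/3$ and $m-1\le M$. Define linear forms
$$\xi_k=Q_{k-1}-g_kQ_m\ \ (1\le k\le m-1),\qquad \mu=Q_m-3Q_{m-1},\tag{1}$$
$$\eta_k=P_k-h_kP_m\ \ (1\le k\le m-1),\qquad \eta_m=P_{m-1}+\varepsilon(P_0+\dots+P_{m-2})-190P_m.\tag{2}$$
The game $G_n$ is the one whose scores are
$$x_0=0,\qquad x_k=\xi_1+\dots+\xi_k\ \ (1\le k\le m-1),\qquad x_m=\mu,$$
$$y_0=0,\qquad y_k-y_{k-1}=\begin{cases}\varepsilon\eta_k&1\le k\le m-2,\\ \eta_k&k=m-1,m.\end{cases}$$
The forms (1) and (2) can be recovered from the score differences, so they are also defined along a $\delta$-process.

LEMMA 2. *$G_n$ has exactly one equilibrium, and it is completely mixed.*

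PROOF. Let $(p,q)$ be an equilibrium, and evaluate the forms at $(p,q)$.

If $p_m=0$, then all $\eta_k\ge0$ and $\eta_m>0$, so $q=e_m$. The only best response to $e_m$ is $m$, a contradiction. Hence $p_m>0$. If $q_m=0$, then $x_{m-1}=1-q_{m-1}>-3q_{m-1}=x_m$, contradicting $p_m>0$. Hence $q_m>0$, and so $\eta_m\ge0$. Comparing strategy $k$ with strategy $k-1$ now gives
$$q_k>0\ \Rightarrow\ p_k>0\ \Rightarrow\ q_{k-1}>0\qquad(1\le k\le m-1).\tag{3}$$

Suppose $p_0=0$. Since $\eta_m\ge0$, there is a largest $k\in\{1,\dots,m-1\}$ with $p_k>0$. By (3), $q_0,\dots,q_{k-1}$ are positive, so $y_0=\dots=y_{k-1}\ge y_k$. Therefore $p_i\le h_ip_m$ for all $1\le i\le m-1$, and
$$\eta_m\le(90+100M\varepsilon-190)p_m<0,$$
a contradiction.

So $p_0>0$. Then $\mu=0$, so $q_{m-1}>0$, and (3) shows that the equilibrium is completely mixed. All the forms (1) and (2) then vanish, and these equations determine $p$ and $q$. □

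Let
$$c_n=\langle(0,0),(1,0),(1,1),\dots,(m-1,m-2),(m-1,m-1),(m-1,m),(0,m),(m,m),(m,m-1)\rangle,$$
where the players advance alternately from $(0,0)$ to $(m-1,m-1)$. Put
$$\omega=\eta_{m-1}-\eta_m,\qquad\gamma=\omega+\varepsilon\xi_1.$$
By (2), $\omega$ rises by $100$ when player 1 plays $m$, falls by $\varepsilon$ when he plays one of $0,\dots,m-2$, and is unchanged when he plays $m-1$. Let $\Omega$ be the box of scores defined by
$$-3\le\mu\le-\tfrac12,\qquad 95\le\gamma\le170,$$
$$-550g_k\le\xi_k\le-1,\qquad-2h_k\le\eta_k\le-1\qquad(1\le k\le m-1).$$

LEMMA 3. *There is a $\delta>0$ such that every $\delta$-process in $G_n$ that starts in $\Omega$ plays the cycle $c_n$ once, in at most $10^6M$ periods, and is then again in $\Omega$. Hence every interior point of $\Omega$ is trapped.*

PROOF. Choose $\delta$ so small that over any interval of at most $10^6M$ periods the errors change each form in (1) and (2) by at most $0.1$. The words "stationary" and "rises at rate" are meant up to these errors. The numerical bounds below allow for the errors of the whole round. Let $\gamma_0$ be the initial value of $\gamma$.

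*The runs from $(0,0)$ to $(m-1,m-2)$.* In $\Omega$ all the forms (1) and (2) are negative, so play starts at $(0,0)$. As long as $\mu<0$, player 1 plays $k$ when $\xi_1,\dots,\xi_k$ are positive and the other $\xi_i$ are negative. As long as $\eta_m<0$, the same holds for player 2 and the $\eta_i$.

Until strategy $m$ is used, $\xi_k$ is stationary except that it rises at rate $1$ while player 2 plays $k-1$. Likewise, for $k\le m-1$, $\eta_k$ is stationary except that it rises at rate $1$ while player 1 plays $k$. So $\xi_1,\eta_1,\dots,\xi_{m-1},\eta_{m-1}$ cross zero in this order. At each switch the crossing form lies in $[0,1.1]$. It rises again in the next period, so the switch is not reversed, however ties are broken.

The run $(k-1,k-1)$ lasts between $|\xi_k(0)|-0.1$ and $|\xi_k(0)|+1.2$ periods, hence between $1$ and $550g_k+2$. The run $(k,k-1)$ lasts between $1$ and $2h_k+2$ periods. Each form stops rising one run after it crosses zero. Thus, from then until the opponent uses $m$,
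$$0<\xi_k\le2h_k+4\ \ (k\le m-1),\qquad 0<\eta_k\le550g_{k+1}+4\ \ (k\le m-2).\tag{4}$$

Meanwhile $\mu$ is stationary, and so negative. The run $(0,0)$ lowers $\omega$ by about $\varepsilon|\xi_1(0)|$, which takes it to about $\gamma_0$. The other runs in which player 1 plays one of $0,\dots,m-2$ last fewer than $400M$ periods in all, so they lower $\omega$ by at most $0.4$. Hence $\omega\ge\gamma_0-1$ throughout, which keeps $\eta_m$ negative. At the end of these runs
$$|\omega-\gamma_0|\le1.\tag{5}$$

*The run $(m-1,m-1)$.* Now $\eta_{m-1}$ and $\eta_m$ rise at rate $1$, $\omega$ and the $\xi_k$ are stationary, and $\mu$ falls at rate $3$. The run starts with $\eta_{m-1}\in[0,1.1]$ and ends with $\eta_m\in[0,1.1]$. By (5) its length $d$ satisfies
$$|d-\gamma_0|\le3,\qquad\text{so}\qquad 92\le d\le173.\tag{6}$$

*The runs $(m-1,m)$ and $(0,m)$.* After one period of $(m-1,m)$, (4) gives $x_k\le204M-g_1<0$ for $1\le k\le m-1$. All the $\eta_k$ are then positive, with $\eta_m\le2.2$ and, by (5),
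$$94\le\eta_{m-1}\le174.\tag{7}$$
Since $\mu<0$, the run $(0,m)$ follows. During it the $\xi_k$ fall, $\eta_m$ rises at rate $\varepsilon$, the other $\eta_k$ are stationary, and $\mu$ rises at rate $1$. When $\mu$ reaches $[0,1.1]$, player 1 switches to $m$.

*The runs $(m,m)$ and $(m,m-1)$.* After one period of $(m,m)$ we have $\mu\in[0.9,2.2]$. Let $N$ be the number of periods in which player 2 has played $m$ up to this point. Comparing with the initial value of $\mu$ gives
$$1\le N-3d\le6,\qquad\text{so}\qquad277\le N\le525.\tag{8}$$
At this point $\eta_m<3-190$. Also $\eta_{m-1}\ge4$ by (7), and $\eta_k>-h_k$ for $k\le m-2$. Since $\varepsilon\sum_kh_k<0.1$, player 2's only best response is $m-1$. Player 1's is still $m$. So $(m,m-1)$ is played next.

*The return.* We check that after this one period the scores lie in $\Omega$.

* $\mu\in[-2.1,-0.8]$.
* By (4) and (8), $-525g_k<\xi_k\le2h_k+4-277g_k\le-1$, because $g_k\ge h_k/30$.
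* For $k\le m-2$, (4) gives $-2h_k<\eta_k\le550g_{k+1}+4-2h_k=4-h_k/6\le-1$.
* By (7), $-86\le\eta_{m-1}\le-6$.

Finally, $\omega$ differs from $\gamma_0+200-\varepsilon(N-2)$ by at most $1$, where $\varepsilon N\le0.55$. By (4), $0<\varepsilon\xi_1+N/2<0.2$. With (6) and (8), the new value of $\gamma$ therefore satisfies
$$\big|\gamma-(200-\gamma_0/2)\big|\le10 .$$
As $\gamma_0\in[95,170]$, this gives $\gamma\in[105,162.5]$.

The run-lengths found above sum to less than $10^6M$. Since $\Omega$ is bounded and the rounds have bounded length, the spreads stay bounded forever. □

PROOF OF THEOREM 2. Let $p^\circ=e_m$ and $q^\circ=\frac12(e_{m-1}+e_m)$. In $G_n$ these give
$$\mu=-1,\qquad\xi_k=-g_k/2,\qquad\eta_k=-h_k\ \ (k\le m-1),\qquad\gamma=99.75 ,$$
an interior point of $\Omega$. Take a neighborhood of $G_n$ so small that, in each of its games, (a) holds (Lemmas 1 and 2), the scores of every DFP form a $\delta$-process in $G_n$, and the scores of $(p^\circ,q^\circ)$ are interior to $\Omega$.

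Given such a game, with equilibrium $(p^*,q^*)$, and given $t_0\geq1$, put
$$P(t_0)=p^\circ+(t_0-1)p^*,\qquad Q(t_0)=q^\circ+(t_0-1)q^* .$$
These have the same score differences as $(p^\circ,q^\circ)$. So all nearby initial beliefs give scores in $\Omega$, and (b) follows from Lemmas 3 and 1. □

**5. Decision rules.** We shall describe the larger game by its best responses.

A *rule* for a player is a finite binary tree. Each inner node carries a linear function $\ell$ of the opponent's mixed strategy $q$, and its two branches are marked $\ell>0$ and $\ell\le0$. One leaf carries $n$ *core* strategies with linear functions $u_1(q),\dots,u_n(q)$. Each of the other leaves carries a strategy of its own. A strategy is *$\tau$-consistent* with $q$ if its path takes the correct branch at every node where $|\ell(q)|>\tau$.

LEMMA 4. *For every rule and every $\tau>0$ there is a payoff matrix with these properties.*

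(i) *For this matrix and all nearby ones, every best response to every $q$ is $\tau$-consistent with $q$.*

(ii) *Up to a common term, the payoffs of the core strategies are a fixed positive multiple of $u_1,\dots,u_n$.*

PROOF. Give each strategy the payoff $\sum\pm\lambda^{d}\ell(q)$. The sum is over the nodes on its path, $d$ is the depth of the node, and the sign is $+$ on the branch $\ell>0$ and $-$ on the other. For core strategy $i$ add $\lambda^hu_i(q)$, where $h$ exceeds every depth.

Suppose a path takes the wrong branch at a node of depth $d$ with $|\ell(q)|>\tau$. Then any strategy below the other branch earns at least $2\lambda^d\tau-O(\lambda^{d+1})$ more. For small $\lambda>0$ this margin is positive, uniformly in $q$, and so it survives small changes of the matrix. □

We also need a bound for a version of Matching Pennies.

LEMMA 5. *Suppose two real numbers $S_1,S_2$ each change by $\pm1$ in every period. Suppose the change in $S_1$ is $\operatorname{sign}S_2$ whenever $|S_2|>1$, and the change in $S_2$ is $-\operatorname{sign}S_1$ whenever $|S_1|>1$. If initially $|S_1|,|S_2|\le W+3$, then after $s$ periods $|S_1|+|S_2|\le K_0\sqrt{s+1}$, where $K_0$ depends only on $W$.*

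PROOF. Let $E=|S_1|+|S_2|$. Call a period exceptional if $|S_1|\le1$ or $|S_2|\le1$. An exceptional period raises $E$ by at most $2$, and other periods leave $E$ unchanged.

Consider an exceptional period with $E\ge10$, say with $|S_1|\le1$, and the block of $\lfloor E\rfloor-3$ periods that begins with it. In this block $S_2$ keeps its sign and $|S_2|>1$. So $S_1$ moves monotonically, and at most three periods are exceptional. Thus $E$ rises by at most $6$ within the block, and $E^2$ rises by at most $12E+36$, which is at most $32$ times the length of the block. Outside such blocks, $E$ can rise only to values below $12$. The bound follows. □

**6. Enlarging the game.** Fix $G_0=(A,B)$, $(x^*,y^*)$ and $W$ as in Proposition 1. Let $\delta,R$ be the constants of the trap and $i^*$ the largest coordinate of $x^*$.

**Strategies.** Each player has the $n$ core strategies of $G_0$, one *starter*, and finitely many *auxiliary* strategies. The auxiliary strategies are of four kinds: *flags*, *reports*, *corrections* and *idle* strategies. Every strategy has four attributes.

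* Its *sign* is $\pm1$ if it is auxiliary, and $0$ otherwise.
* Its *flag value* is $1$ if it is a flag, and $0$ otherwise.
* Its *message* is a vector in $\mathbb R^{n+1}$, which is zero except for reports.
* Its *account vector* lies in $\mathbb R^{n+1}$. It is $e_i$ for core strategy $i$ and $e_{n+1}$ for the starter, and it is zero for all others except corrections.

Let $S_k,F_k,V_k,Z_k$ be the sums of these four attributes, in this order, weighted by player $k$'s vector $P$ or $Q$. Let $Z_1^c$ be the sum of the first $n$ coordinates of $Z_1$. Define
$$\bar A=\big[\,A\ \big|\ \tfrac12x^*\,\big],\qquad \bar B=\big[\,B^T\ \big|\ \tfrac12(y^*-B^Te_{i^*})\,\big],$$
$$x=\bar AZ_2,\qquad y=\bar BZ_1,\qquad D=|S_2|+\operatorname{osc}x .$$

**Constants.** Let $a\in(0,1]$ be a lower bound for the spreads of the columns of $\bar A$. It exists by Lemma 1 and the assumption on $x^*$. Let $b\ge1$ satisfy $\operatorname{osc}(\bar Az)\le b\|z\|$ for all $z$. Put $\theta=a/(8W+8)$, and choose $t_*\ge W+3$ so that
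$$K_0\sqrt t+b(3W+10)<\theta t/2\qquad\text{for all }t\ge t_*.\tag{9}$$
Put $K=(2W+4)(t_*+1)+2$ and $\kappa=10K$. These numbers depend only on $G_0$, the trap and $W$, as will all constants implicit in $O(\cdot)$ in §§7–8.

Next take a large number $L$, and put
$$T=2\kappa^3KL,\qquad\rho=L^{-1/2},\qquad\beta=\frac1{4T},\qquad\tau=\frac1{LT}.$$
To *round* a vector means to replace each coordinate by the nearest multiple of $\tau$ in $[-\rho,\rho]$.

**Rules.** Each player follows the first line of his list that applies.

*Player 1.*

* (1a) If $D>\theta t$, play a flag.
* (1b) If $t<\kappa^3LF_2$, follow the timetable.
* (1c) If $\mathbf 1\cdot Z_2<\beta t$, play the starter.
* (1d) Play a core strategy, with payoffs $x$.

*Player 2.*

* (2a) If $t<(2W+4)F_1$, play a flag.
* (2b) If $t<\kappa^2LF_1$, follow the timetable.
* (2c) If $\mathbf 1\cdot Z_1<\beta t$, play an idle strategy.
* (2d) If $Z_1^c<\beta t$, play the starter.
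* (2e) Play a core strategy, with payoffs $y$.

*The timetable* of a player whose opponent is $l$ is as follows.

* If $LF_l<t<3LF_l$, play a report whose message is $Z_l/(t\ln3)$, rounded.
* If $\kappa LF_l<t<3\kappa LF_l$, play a correction whose account vector is $-V_l/(t\ln3)$, rounded.
* Otherwise play an idle strategy.

Whenever player 1 plays an auxiliary strategy, he chooses sign $+1$ if $S_2>0$ and $-1$ otherwise. Player 2 chooses sign $-1$ if $S_1>0$ and $+1$ otherwise.

After division by $t$, each instruction is a finite sequence of linear tests on the opponent's mixed strategy. For example, (1a) consists of the tests $\pm S_2+x_i-x_{i'}>\theta t$. So the two lists are rules in the sense of §5, and their leaves define the strategy sets and the attributes. Apply Lemma 4 to both rules with tolerance $\tau$, and let $G$ be any game in a small neighborhood of the resulting game.

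Let $\tilde x,\tilde y$ be the actual scores of the core strategies in $G$, divided by the multiples in Lemma 4(ii). Given $\delta'>0$, we can shrink the neighborhood so that each strategy's contribution to $\tilde x$ or $\tilde y$ differs from its contribution to $x$ or $y$ by a vector of spread at most $\delta'$. Then
$$\operatorname{osc}(\tilde x-x)\le\delta't,\qquad\operatorname{osc}(\tilde y-y)\le\delta't.\tag{10}$$
We choose $\delta'$ last, with $\delta'\le\min\{\delta,\tau\}$.

Let $G'$ be the restriction of $G$ to the core strategies. It has the same best responses as a game close to $G_0$. By Lemma 1, for small $\delta'$ it has a unique equilibrium $(p^*,q^*)$, which is completely mixed.

**7. Convergence.**

LEMMA 6. *If $L$ is large enough, every DFP in $G$ with prior weight in $[1,W]$ uses only core strategies from time $T$ on, and its beliefs are within $C/t$ of $(p^*,q^*)$, for a constant $C$ depending only on $G$.*

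PROOF. A test is answered correctly whenever its two sides differ by more than $\tau t$. For $t\le T$ this tolerance is at most $1/L$.

*The first three periods.* Every strategy of player 2 either changes $S_2$ by $1$ or changes $x$ by a vector of spread at least $a$. Since $D$ is a seminorm of $(S_2,x)$, we have $D\ge a/2$ at time $t_0$ or at time $t_0+1$. At these times $\theta t\le a/8$. So player 1 plays a flag in one of the first two periods. Then $F_1\ge1$ at time $t_0+2$, and player 2 plays a flag in the third period.

Whatever else was played, at time $t_1=t_0+3$ we therefore have, for $k=1,2$,
$$F_k\ge1,\qquad|S_k|\le W+3,\qquad\|Z_k\|\le W+3,\qquad\|V_k\|\le(W+3)\rho .$$

*The flags stop.* Call play *orderly* up to a time $t\le T$ if, since $t_1$, both players have used only auxiliary strategies and $\|Z_2\|$ has not exceeded $3W+10$. While play is orderly, Lemma 5 gives $|S_2|\le K_0\sqrt t$. By (9), player 1 then plays no flag at times $t\ge t_*$, so $F_1\le t_*+1$. By (2a), player 2 plays no flag after time $K-1$, so $F_2\le K$.

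Because $F_1,F_2\ge1$, the players use only flags and idle strategies between $t_1$ and time $L-1$. So play is orderly until then. From time $K$ on, for as long as play is orderly, $F_1$ and $F_2$ are constants in $[1,K]$.

*Cancellation.* It follows that, while play is orderly, the subsequent events occur in this order.

* All reports are played at times in $[L-1,\,3KL+1]$.
* All corrections are played at times in $[\kappa L-1,\,3\kappa KL+1]$.
* Player 2 leaves his timetable at a time in $[\kappa^2L-1,\,\kappa^2KL+2]$.
* Player 1 leaves his timetable at a time $t_2\in[\kappa^3L-1,\,\kappa^3KL+2]$.

These intervals are disjoint because $\kappa=10K$.

Let $k$ be a player and $l$ the opponent. During the reports $Z_l$ is constant. Also $Z_l/t=O(1/L)$ lies well inside $[-\rho,\rho]^{n+1}$, so rounding causes an error of at most $2\tau$ per period, and at most $2\tau T=2/L$ in all. The sum of $1/(t\ln3)$ over player $k$'s reporting periods is $1+O(1/L)$. Hence, after the reports,
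$$V_k=Z_l+O(\rho).$$
During the corrections $V_k$ is constant. By the same calculation, player $l$'s corrections add $-V_k+O(1/L)$ to $Z_l$, and the partial sums keep $\|Z_l\|\le3W+10$. So play remains orderly, and after the corrections
$$Z_1=O(\rho),\qquad Z_2=O(\rho).\tag{11}$$

*The start.* For $L\le t\le T$ we have
$$\frac1{8\kappa^3K}\le\beta t\le\frac14 .$$
The lower bound does not depend on $L$. So for large $L$ the tests (1c), (2c) and (2d) are answered correctly for any quantity that is $O(\rho)$ or at least $1/2$.

By (11), player 2 stays idle after leaving his timetable, and play is orderly up to $t_2$. Since $t_2\ge\kappa^3LF_2-1/L$, line (1b) does not apply in the following periods. The three periods beginning at $t_2$ are as follows.

1. Player 1 plays the starter, and player 2 is idle.
2. Now $\mathbf 1\cdot Z_1=1+O(\rho)$, while $Z_1^c$ and $Z_2$ are $O(\rho)$. Both players play the starter.
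3. Now $Z_2=e_{n+1}+O(\rho)$. Player 1 plays a core strategy, which is $i^*$ because $\tilde x=\frac12x^*+O(\rho)$. Player 2 plays the starter again.

No flag intervenes, since $D\le K_0\sqrt t+O(1)$ and $t\ge L$. At time $t_3=t_2+3\le T$,
$$Z_1=2e_{n+1}+e_{i^*}+O(\rho),\qquad Z_2=2e_{n+1}+O(\rho).$$
By (10) and the definitions of $\bar A$ and $\bar B$, the pair $(\tilde x,\tilde y)$ is then within spread $O(\rho)$ of $(x^*,y^*)$. For large $L$ this is less than $\delta$.

*Play stays in the core.* Suppose only core strategies have been played from $t_3$ up to some time $t\ge t_3$. On this interval $(\tilde x,\tilde y)$ is a $\delta$-process in $G_0$, so both spreads are at most $R$. By (10), and since $t\ge L$,
$$D\le K_0\sqrt t+1+R+\delta't<\theta t/2 .$$
Each of $\mathbf 1\cdot Z_1$, $Z_1^c$ and $\mathbf 1\cdot Z_2$ is at least $\frac12+(t-t_3)$, which exceeds $(\beta+\tau)t$. Finally,
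$$t-\kappa^3LF_2\ge2+(t-t_3)>\tau t,$$
and the tests (2a) and (2b) fail by larger margins. So both players again choose core strategies at time $t$. By induction they do so forever.

Now apply Lemma 1 in $G'$ to $P(t)-P(t_3)$ and $Q(t)-Q(t_3)$. Their scores have bounded spread, and $t_3\le T$. Hence $\|P(t)-tp^*\|$ and $\|Q(t)-tq^*\|$ are bounded, uniformly over all the processes considered. □

**8. Uniqueness of equilibrium.**

LEMMA 7. *If $L$ is large enough and $\delta'$ is small enough, $(p^*,q^*)$ is the only equilibrium of $G$.*

PROOF. Let $(p,q)$ be an equilibrium. Evaluate all quantities at $(p,q)$, with $t=1$. Every strategy in use is $\tau$-consistent. Let $\nu$ be the probability that $q$ gives to the core and the starter together. We first show that
$$F_1>\tau\quad\Longrightarrow\quad|S_2|\le\tau\ \text{ and }\ \nu\ge\theta/(4b).\tag{12}$$
Suppose $F_1>\tau$ and $S_2>\tau$. Then every auxiliary strategy used by player 1 has sign $+1$, so $S_1\ge F_1>\tau$. Every auxiliary strategy used by player 2 then has sign $-1$, so $S_2\le0$, a contradiction. The case $S_2<-\tau$ is symmetric. Thus $|S_2|\le\tau$. Since a flag is used, $D\ge\theta-\tau$. Hence $\theta-2\tau\le\operatorname{osc}x\le b(\nu+\rho)$, which gives (12).

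Next, $F_1\le2/(\kappa^2L)$. Otherwise player 2 would use only the lines (2a) and (2b), so that $\nu=0$, contrary to (12).

This bound on $F_1$ implies that player 2 uses no flag, report or correction. In particular $F_2=0$, so player 1 does not use his timetable. Therefore $\mathbf 1\cdot Z_1=1-F_1\ge\frac12$, and player 2 does not use (2c). The only auxiliary strategies he can still use are the idle ones of (2b). If he uses any of them, then $\kappa^2LF_1\ge1-\tau$, and so $F_1>\tau$. If he uses none, then $S_2=0$ and $\nu=1$. In either case,
$$|S_2|\le\tau,\qquad \mathbf 1\cdot Z_2=\nu\ge\theta/(4b)>\beta+\tau .$$
So player 1 does not use the starter. Then $Z_1^c\ge\frac12$, so player 2 does not use the starter either.

Let $\hat p,\hat q$ be $p,q$ conditioned on the core. We have $x=\nu A\hat q$ and $y=(1-F_1)B^T\hat p$, where both factors are bounded away from zero. By (10), every strategy in the support of $\hat p$ or $\hat q$ is within $O(\delta')$ of being a best response in $G_0$. By compactness, $(\hat p,\hat q)$ is as close as we please to the unique equilibrium of $G_0$ when $\delta'$ is small. That equilibrium is completely mixed, so $\operatorname{osc}x<\theta/2$ for small $\delta'$.

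Hence $D<\theta-\tau$, and player 1 uses no flag. Thus $F_1=0$, and player 2 uses no auxiliary strategy. So $(p,q)$ is an equilibrium of $G'$ and equals $(p^*,q^*)$. Since $G$ has an equilibrium, the lemma follows. □

Lemmas 6 and 7 prove Proposition 1.

PROOF OF THEOREM 1. By Lemmas 2 and 3, the game $G_n$ has a unique, completely mixed equilibrium, and every interior point of $\Omega$ is trapped. At such a point $x_0=0$ and player 1's other scores are negative. So Proposition 1 applies with $G_0=G_n$. □

**9. Discussion.** Our results do not contradict the formal statements of Krishna and Sjöström. Their discrete time argument treats cycles without simultaneous switches, and it fixes the initial beliefs before letting the step size tend to zero. The cycle $c_n$ has a simultaneous switch, and the set of initial beliefs that we construct shrinks toward the equilibrium as the step size falls. What fails in discrete time is their Lemma 1, which says that in nondegenerate games a robust cycle has no simultaneous switches. Their Theorem 1 fails with it, at every step size $\Delta\le1$.

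The loss of volume is easy to locate. A state reached by the switch from $(m,m-1)$ to $(0,0)$ can also be reached by one period of $(0,0)$. So the update of the scores is not one-to-one.

Simultaneous updating is essential for a trap. Suppose the players update alternately, as in Brown's original formulation (see Berger 2007), and break ties by a fixed order. The update of the score differences is then a composition of two shears, and so is a bijection that preserves volume. If a pair were trapped, the states reachable from a neighborhood of it, with errors smaller than $\delta$, would form a bounded open set. This set would contain a $\delta$-neighborhood of its own image, and that neighborhood has larger volume than the set. This is impossible.

The open sets we obtain are small. The games of Theorem 1 are very large, they depend on $W$, and their equilibria leave most strategies unused. We do not know whether convergence from all initial beliefs can hold on an open set of $n\times n$ games, $n\ge3$, with a completely mixed equilibrium. Nor do we settle whether CFP can converge robustly, without following a cycle, to an equilibrium with support size three or more. For the Brown–Robinson process itself, however, no genericity assumption on the payoffs can exclude convergence to such equilibria.

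**References**

Berger, U. (2005). Fictitious play in $2\times n$ games. *J. Econom. Theory* **120** 139–154.

Berger, U. (2007). Brown's original fictitious play. *J. Econom. Theory* **135** 572–578.

Biggar, O., C. Papadimitriou (2026). *Computing stable limit cycles of learning in games*, preprint, arXiv:2602.11315.

Brown, G. W. (1951). Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, T. C. Koopmans, ed., Wiley, New York, 374–376.

Fudenberg, D., D. M. Kreps (1993). Learning mixed equilibria. *Games Econom. Behav.* **5** 320–367.

Hofbauer, J. (1995). *Stability for the best response dynamics*, preprint, Universität Wien.

Hofbauer, J., E. Hopkins (2005). Learning in perturbed asymmetric games. *Games Econom. Behav.* **52** 133–152.

Krishna, V., T. Sjöström (1998). On the convergence of fictitious play. *Math. Oper. Res.* **23** 479–511.

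Monderer, D., L. S. Shapley (1996). Fictitious play property for games with identical interests. *J. Econom. Theory* **68** 258–265.

Robinson, J. (1951). An iterative method of solving a game. *Ann. of Math.* **54** 296–301.

Rosenmüller, J. (1971). Über Periodizitätseigenschaften spieltheoretischer Lernprozesse. *Z. Wahrscheinlichkeitstheorie Verw. Geb.* **17** 259–308.

Shapley, L. S. (1964). Some topics in two-person games. In *Advances in Game Theory*, *Ann. of Math. Stud.* **52** 1–28.

van Strien, S. (2011). Hamiltonian flows with random-walk behaviour originating from zero-sum games and fictitious play. *Nonlinearity* **24** 1715–1742.

van Strien, S., C. Sparrow (2011). Fictitious play in $3\times3$ games: chaos and dithering behaviour. *Games Econom. Behav.* **73** 262–286.

Young, H. P. (1993). The evolution of conventions. *Econometrica* **61** 57–84.
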